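# Nonexistence of Approximate Nash Equilibrium Policies in Ergodic Stochastic Games with Independent Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average-reward stochastic games in which each player owns a finite Markov chain, the chains evolve independently, and the players receive private signals about one another. Under uniform mixing, such games have a Nash equilibrium (NE) within the class of stationary policies. We show that equilibrium can disappear altogether once the players may act on their signals. We construct a four-player game with eight states, uncontrolled transitions, and strictly positive transition and signal probabilities, in which the Nikaido–Isoda gap of every policy profile is bounded away from zero at all long horizons. For small $\epsilon$ this game has no $\epsilon$-NE, however much memory the policies use. The players in the example do not observe their rewards. In contrast, we show that every two-player game with positive transitions has approximately Pareto optimal $\epsilon$-NE policies if each player observes its own realized reward.

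## I. Introduction

Stochastic games with independent chains model agents who control separate systems, such as batteries or queues, and interact through their rewards [1]. Etesami [2] showed that when the chains mix uniformly, the game over stationary policies is equivalent to a static game over occupation measures. This yields a stationary Nash equilibrium (NE) and decentralized learning algorithms with guarantees in terms of the Nikaido–Isoda gap.

A stationary policy uses only the player's own current state. Feedback, however, also carries information about the other players' states, and a selfish player will use it. It is therefore natural to ask whether there is an equilibrium that withstands all policies. Mixing suggests that there is. Since the chains forget their past, one expects to obtain an approximate equilibrium by solving a long finite game and restarting it periodically.

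We show that this expectation is false, even when every transition and every signal has positive probability. In our example, two players forecast each other's actions. Their incentives push their attention further and further into the past, until it rests on the first signal of the game. Their behavior thus creates a permanent hidden state where the dynamics have none. Two further players compete over that state, and each of them wants to be the last to use its information.

### A. Related Work

With full observation, irreducibility guarantees stationary equilibria for the average reward [3], and equilibria exist in aperiodic games on product state spaces [4]. Altman et al. [1] treat independent chains when each player observes only its own states and actions. The learning results of [2] were extended to unknown chains in [5] and to fully online updates in [6], again for stationary policies. Jordan and Kamgarpour [7] learn finite-window equilibria in finite-horizon potential games where each player's observations concern its own chain.

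When the state is hidden but signals and actions are public, Chatterjee, Lurie, Saona and Ziliotto [8] prove that a Doeblin condition gives a uniform value in zero-sum games. Their condition holds if all transition and signal probabilities are positive. Chatterjee and Lurie [9] obtain approximate equilibria in weakly communicating multiplayer games, also with public information. The counterexamples in [8], [10], [11] rely on states that are absorbing or fixed forever. Simon and Tomkowicz [12] give a static Bayesian game without measurable $\epsilon$-equilibria, using a nonamenable structure on a continuum of types.

Our proofs borrow several ideas. The map in Section III is inspired by the Lipschitz maps without approximate fixed points of Lin and Sternfeld [13] and by the path constructions of [14]. Encoding a fixed-point equation by quadratic imitation losses is standard. Alternating chains of private signals appear in [15], [16]. Lemma 5 adapts the waiting argument of Aumann, Maschler and Stearns [10]. Section VI uses Lehrer's observation that a profitable deviation from an efficient path hurts the other player [17], a span estimate in the style of Platzman [18], and online gradient ascent [19].

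### B. Contributions

- Our main result, Theorem 1, is a four-player game with independent chains and positive transition and signal probabilities that has no $\epsilon$-NE for small $\epsilon$. The conclusion survives small perturbations of the rewards.
- Theorem 2 shows that every two-player general-sum game with positive transitions has uniform $\epsilon$-NE policies under the reward feedback of [2]. Neither player needs to observe the other's state, action, or reward.

Theorem 1 does not contradict [2], where deviations are stationary. We do not settle the case of three or more players who all observe their rewards.

### C. Organization

Section II gives the model, and Section III introduces a fixed-point problem. Section IV turns that problem into a game, which Section V shows to have no equilibrium. Section VI treats reward feedback, and Section VII concludes. All lemmas are proved in Appendix I.

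## II. Problem Formulation

Each player $i\in[n]$ has finite sets $S_i$, $A_i$, $Y_i$ of states, actions, and signals, and a reward function $r_i(s,a)\in[0,1]$. The initial state is uniform on $S=\prod_iS_i$, and the transitions factor as $P(s'|s,a)=\prod_iP_i(s_i'|s_i,a_i)$. After stage $t$, a signal profile $y^t$ is drawn from a kernel $O(\cdot|s^t,a^t)$, conditionally independently of $s^{t+1}$. A policy $\pi_i$ maps each history
$$\mathcal H_i^t=\{s_i^\ell,a_i^\ell,y_i^\ell:\ell<t\}\cup\{s_i^t\}$$
to a distribution on $A_i$. The game has *reward feedback* if $y_i^t$ determines $r_i(s^t,a^t)$ for every $i$. The model of [2] is the case $y_i^t=r_i(s^t,a^t)$.

**Assumption 1.** $P_i(s_i'|s_i,a_i)>0$ for all $i,s_i,a_i,s_i'$.

This implies the uniform mixing assumption of [2]. For a horizon $T$, define the payoffs and the Nikaido–Isoda function by
$$V_i^T(\pi)=\mathbb E\Big[\frac1T\sum_{t=0}^{T-1}r_i(s^t,a^t)\Big],\qquad \Psi_T(\theta,\pi)=\sum_{i=1}^n\big[V_i^T(\theta_i,\pi_{-i})-V_i^T(\pi)\big].$$

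**Definition 1.** A profile $\pi$ is an *$\epsilon$-NE* if $\limsup_T[V_i^T(\theta_i,\pi_{-i})-V_i^T(\pi)]\le\epsilon$ for every $i$ and every policy $\theta_i$. It is a *uniform $\epsilon$-NE* if it is an $\epsilon$-NE of the $T$-stage game for all sufficiently large $T$.

The first notion is the weaker one. When the payoffs converge, it is the usual inequality between long-run averages.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the $L^2$ norm of a random vector, and $\operatorname{clip}(z)=\min\{1,\max\{0,z\}\}$.

## III. A Fixed-Point Formulation and Preliminaries

Consider a path with sites $1,\dots,t$. Edge $k$ joins sites $k$ and $k+1$, and an extra edge $0$ is attached to site $1$. Site $k$ will represent the signal received $k$ stages ago. We construct a map that has no approximate fixed point except at the far end of the path.

Let $\chi(z)=\operatorname{clip}(20z-18)$, which is $0$ for $z\le0.9$ and $1$ for $z\ge0.95$. The *edge rule* takes inputs $x,x',\mu\in[0,1]$ and $\Omega\ge0$ and returns
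$$\begin{aligned}\omega&=(1-\mu)\chi(x+x'),&\lambda&=\operatorname{clip}(x'-x+10\Omega-7),\\ b^-&=\operatorname{clip}\Big(\frac{\omega(1-\lambda)}{\max\{\Omega,1/2\}}\Big),&b^+&=\operatorname{clip}\Big(\frac{\omega\lambda}{\max\{\Omega,1/2\}}+\mu(1-2\Omega)^+\Big).\end{aligned}\tag{1}$$

For $x\in[0,1]^t$, put $x_0=0$ and $\Omega(x)=\sum_{k=1}^{t-1}\chi(x_k+x_{k+1})$. For $0\le k<t$, let $\omega_k,\lambda_k,b_k^\pm$ be the outputs of (1) at $(x_k,x_{k+1},\mathbb I_{\{k=0\}},\Omega(x))$, and set $b_t^\pm=0$. Define $G(x)_k=b_k^-+b_{k-1}^+$. Since $\omega_k\le\Omega=\Omega(x)$, this is the probability vector
$$G(x)=(1-2\Omega)^+e_1+\frac1{\max\{\Omega,1/2\}}\sum_{k=1}^{t-1}\omega_k\big((1-\lambda_k)e_k+\lambda_ke_{k+1}\big).\tag{2}$$

**Lemma 1.** Let $t\ge2$ and $\max_k|x_k-G(x)_k|\le0.01$. Then $G(x)=e_t$. Consequently, $\chi(x_k)=\mathbb I_{\{k=t\}}$ and $\omega_k=\mathbb I_{\{k=t-1\}}$.

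The tolerance in Lemma 1 does not depend on $t$. In the game, each site or edge will receive only a weighted sum of its two neighbors' messages. The next lemma separates the two. Put $\iota(x)=(x,x^2,x^3)$.

**Lemma 2.** There is a uniformly continuous map $\operatorname{Dec}=(\operatorname{Dec}_1,\operatorname{Dec}_2):\mathbb R^3\to[0,1]^2$ such that $\operatorname{Dec}(\iota(x)+\frac12\iota(x'))=(x,x')$ for $x,x'\in[0,1]$, and $\operatorname{Dec}_j(z)\le2|z|$ for $j=1,2$.

A finite action cannot list $t$ coordinates. We therefore store a vector as the coefficients of a linear form in rare bits. A function applied to the value of this form then acts on each coefficient separately.

**Lemma 3.** Let $L=\sum_kc_k(X_k-p)$ be a finite sum, where the $X_k$ are independent Bernoulli$(p)$ variables and the vectors $c_k$ satisfy $\sum_k|c_k|^2\le B$. Let $\varphi$ be bounded and uniformly continuous, with $\varphi(0)=0$. As $p\to0$:

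(a) $\mathbb E[\varphi(L)|X_k=1]-\mathbb E[\varphi(L)|X_k=0]=\varphi(c_k)+o(1)$.

(b) If $\varphi$ vanishes on a ball around $0$, then $\mathbb E\varphi(L)=p\big(\sum_k\varphi(c_k)+o(1)\big)$.

The error bounds depend only on $B$, the bound and modulus of continuity of $\varphi$, and the radius of the ball.

## IV. A Four-Player Game with Positive Transitions and Signals

The game has four parameters, which will be chosen in this order: $p\in(0,1/4]$, $\kappa\in(0,p/4]$, a weight $\eta>0$, and an integer $N$. Write $\sigma^2=p(1-p)$ and $\rho=\kappa^2/\sigma^2$. We normalize the rewards to $[0,1]$ at the end.

### A. States and Signals

Players 1, 2, and 4 have one state each. The state of player 3 is $(\alpha^t,\beta^t,\gamma^t)\in\{-1,1\}^3$. Whatever the actions, $\alpha^{t+1}=\gamma^t$ with probability $3/4$, while $\beta^{t+1}$ and $\gamma^{t+1}$ are fresh fair signs. Every transition probability is thus at least $1/16$.

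Given the state, the signals $X^t$ of player 1 and $Z^t$ of player 2 are independent bits with
$$\mathbb P(X^t=1|s^t)=p+\kappa(\alpha^t+\beta^t),\qquad\mathbb P(Z^t=1|s^t)=p+\kappa(\beta^t+\gamma^t).$$
Player 3 receives $(\tilde X^t,\tilde a_4^t)$, and player 4 receives $(\tilde Z^t,\tilde a_3^t)$. Here $\tilde X^t$ and $\tilde Z^t$ are copies of $X^t$ and $Z^t$ flipped with probability $\kappa$. The report $\tilde a_j^t$ equals $a_j^t$ with probability $1/2$ and is otherwise drawn uniformly from $A_j$. All these noises are independent, so every signal profile has positive probability.

Fix a time $t\ge2$ and index the past signals backward:
$$X_k=X^{t-k}\quad(1\le k\le t),\qquad Z_k=Z^{t-1-k}\quad(0\le k<t).$$
For $i=1,2$, let $K_i$ denote conditional expectation given player $i$'s signals before time $t$. An *$i$-variable* is a random variable determined by those signals and by player $i$'s private randomization. The action $a_i^t$ is an example.

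For a 1-variable $f$, put $D_kf=\mathbb E[f|X_k=1]-\mathbb E[f|X_k=0]$, with $D_0f=0$. For a 2-variable, define $D_kf$ in the same way using $Z_k$, with $D_tf=0$.

**Lemma 4.** Each of the sequences $(X_k)$ and $(Z_k)$ is i.i.d. Bernoulli$(p)$, and $K_2\alpha^t=\kappa(Z_0-p)/(2\sigma^2)$. If $f$ is a 2-variable and $g$ is a 1-variable, both with values in $[0,1]$, then
$$\|K_1f-\mathbb Ef\|\le2\rho\|f-\mathbb Ef\|,\qquad\|K_2g-\mathbb Eg\|\le2\rho\|g-\mathbb Eg\|.$$
Moreover, up to errors of $L^2$ norm at most $3(2\rho)^{3/2}$,
$$\begin{aligned}K_1f&=\mathbb Ef+\rho\sum_{k=1}^t\big(D_{k-1}f+\tfrac12D_kf\big)(X_k-p),\\ K_2g&=\mathbb Eg+\rho\sum_{k=0}^{t-1}\big(D_{k+1}g+\tfrac12D_kg\big)(Z_k-p).\end{aligned}$$

Forecasting therefore passes coefficients between the sites and the edges of the path.

### B. Actions and Rewards of Players 1 and 2

The actions are vectors
$$a_1=(u,u',u'')\in[0,1]^{7+3+7},\qquad a_2=(v,v',v'',v^\circ)\in[0,1]^{3+7+3+1},$$
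whose coordinates are multiples of $1/N$. Each action determines a *message*, as follows.

For $z=(z^-,z^+)\in\mathbb R^3\times\mathbb R^3$, let $\hat x(z)=\operatorname{clip}(\operatorname{Dec}_2(z^-)+\operatorname{Dec}_1(z^+))$. Let $F_1$ consist of the first six coordinates of $(u-u'')/\rho$, and define
$$M_1=\iota(\hat x(F_1))\in[0,1]^3,\qquad\xi_1=\chi(\hat x(F_1)).$$

For $(z,m)\in\mathbb R^3\times\mathbb R$ and $\Omega\ge0$, apply the edge rule (1) with $(x',x)=\operatorname{Dec}(z)$ and $\mu=\operatorname{clip}(m)$, and put $\varphi((z,m),\Omega)=(\iota(b^-),\iota(b^+),\omega)$. The last coordinate $\omega(z,m)$ does not depend on $\Omega$. Define
$$F_2=\Big(\frac{v-v''}{\rho},\ \frac{2\sigma^2(2v^\circ-1)}{\kappa}\Big),\qquad M_2=\varphi(F_2,v_7'/p)\in[0,1]^7,\qquad\xi_2=\omega(F_2).$$

The functions $\hat x$ and $\varphi$ are bounded, uniformly continuous, and independent of the parameters. By Lemma 2, $\hat x(z)\le4|z|$ and $\varphi(0,\Omega)=0$, and both $\chi\circ\hat x$ and $\omega$ vanish near $0$.

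For $i=1,2$, the reward is $r_i=-|a_i-\tau_i|^2$, where the targets are
$$\tau_1=(M_2,\ v,\ v'),\qquad\tau_2=\Big(M_1,\ u,\ u',\ \frac{1+\alpha}2\Big).\tag{3}$$
Each target depends only on the state and the other player's action. Thus $u$ and $v$ forecast the two messages. The primed components are iterated forecasts, which by Lemma 4 approximate the unconditional means of the messages.

### C. Actions and Rewards of Players 3 and 4

Let $A_3=A_4=\{0,\frac1{40},\dots,2\}^2$. For $q\in A_3$, $q'\in A_4$, and $z\in\mathbb R^2$, put
$$U(q,q',z)=\cos\big(2\pi(q_1-q_2)\big)+160\big(|q'-z|^2-|q-z|^2\big).$$
This function is affine in $z$, with partial derivatives at most $640$ in absolute value. With $\xi=(\xi_1,\xi_2)$, the rewards are
$$r_3=-r_4=\eta\,U(a_3,a_4,\xi/p).$$

## V. Nonexistence Results Using the Nikaido–Isoda Gap Function

We first show that accurate forecasting forces players 1 and 2 to act on their initial signals. Define the forecasting error
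$$d_t=\|a_1^t-K_1\tau_1^t\|^2+\|a_2^t-K_2\tau_2^t\|^2.$$

**Proposition 1.** Let $\delta>0$. If $p$ is sufficiently small, and $\kappa$ is sufficiently small given $p$, then there is $d_*>0$ such that, for all $N$, all $t\ge2$, and all policies,
$$d_t\le d_*\quad\Longrightarrow\quad\mathbb E|\xi_1^t-X^0|+\mathbb E|\xi_2^t-Z^0|\le\delta p.$$

*Proof.* Fix $t$ and drop the time superscripts. All estimates below are uniform in $t$, $N$, and the policies.

*Step 1: The inputs are nearly linear forms.* Let $c_k$ consist of the first six coordinates of $D_{k-1}M_2+\frac12D_kM_2$, and let $c_k'=(D_{k+1}M_1+\frac12D_kM_1,\ \mathbb I_{\{k=0\}})$. Put
$$L_1=\sum_{k=1}^tc_k(X_k-p),\qquad L_2=\sum_{k=0}^{t-1}c_k'(Z_k-p),\qquad\bar\Omega=\frac{\mathbb E\xi_2}p.$$
Conditional expectation is a contraction. By (3), the vectors $u,v',u''$ are therefore within $3\sqrt{d_t}$ in $L^2$ of $K_1M_2$, $K_2K_1M_2$, and $K_1K_2K_1M_2$, respectively. The analogous statement holds for $v,u',v''$ and $M_1$. Lemma 4 now gives
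$$\|F_1-L_1\|+\|F_2-L_2\|=O\Big(\sqrt\rho+\frac{\sqrt{d_t}}\rho\Big),\qquad\Big\|\frac{v_7'}p-\bar\Omega\Big\|=O\Big(\frac{\rho^2+\sqrt{d_t}}p\Big).$$
Given $p$, choose $\kappa$ and then $d_*$ small enough. By boundedness and uniform continuity, each of the differences
$$M_1-\iota(\hat x(L_1)),\qquad\xi_1-\chi(\hat x(L_1)),\qquad M_2-\varphi(L_2,\bar\Omega)\tag{4}$$
then has expected norm at most $p^2$. Applying $D_k$ to any of them gives a vector of norm at most $2p$. From now on, $o(1)$ refers to $p\to0$ and is uniform in $k$.

*Step 2: The coefficients are bounded in $\ell^2$.* Evaluate the edge rule at $(L_2,\bar\Omega)$. The last coordinate of $L_2$ is $Z_0-p$, so by (1) and (4),
$$\mathbb E(b^-+b^+)\le\frac{p\bar\Omega+p^2}{\max\{\bar\Omega,1/2\}}+p=O(p).$$
Hence the first six coordinates of $M_2$ have second moment $O(p)$. Bessel's inequality reads $\sigma^2\sum_k|D_kf|^2\le\|f\|^2$, and it yields $\sum_k|c_k|^2=O(1)$. Since $\hat x(z)\le4|z|$, we get $\|M_1\|^2=O(p)$. A second use of Bessel's inequality gives $\sum_k|c_k'|^2=O(1)$. The constants are absolute, so Lemma 3 applies to $L_1$ and $L_2$.

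*Step 3: The coefficients solve the fixed-point problem.* Define $x\in[0,1]^t$ by $x_k=\hat x(c_k)$, and let $\omega_k,b_k^\pm$ be associated with $x$ as in Section III. By (4) and Lemma 3(a), $D_kM_1=\iota(x_k)+o(1)$. Thus
$$c_k'=\big(\iota(x_{k+1})+\tfrac12\iota(x_k),\ \mathbb I_{\{k=0\}}\big)+o(1).\tag{5}$$
By Lemma 2, $\omega(c_k')=\omega_k+o(1)$. If either $\omega(c_k')$ or $\omega_k$ is nonzero, then $|c_k'|$ exceeds an absolute positive constant. By Step 2, this happens for only $O(1)$ indices. Lemma 3(b) therefore gives
$$\bar\Omega=\sum_k\omega(c_k')+o(1)=\Omega(x)+o(1).$$
Combining this with (4), (5), and Lemma 3(a), we obtain
$$D_kM_2=\varphi(c_k',\bar\Omega)+o(1)=\big(\iota(b_k^-),\iota(b_k^+),\omega_k\big)+o(1).\tag{6}$$
The two blocks of $c_k$ are therefore $\iota(b_{k-1}^\pm)+\frac12\iota(b_k^\pm)+o(1)$. Decoding them gives
$$x_k=\hat x(c_k)=b_k^-+b_{k-1}^++o(1)=G(x)_k+o(1).$$
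For small $p$, Lemma 1 shows that $\chi(x_k)=\mathbb I_{\{k=t\}}$ and $\omega_k=\mathbb I_{\{k=t-1\}}$.

*Step 4: Conclusion.* Applying Lemma 3 to $\chi\circ\hat x$ gives $\mathbb E\xi_1=p+o(p)$ and $D_t\xi_1=1+o(1)$. As $\xi_1\in[0,1]$, the latter implies $\mathbb E[\xi_1X_t]=p-o(p)$. Hence
$$\mathbb E|\xi_1-X_t|=\mathbb E\xi_1+p-2\mathbb E[\xi_1X_t]=o(p).$$
Likewise, $\mathbb E\xi_2=p\bar\Omega=p+o(p)$, and $D_{t-1}\xi_2=1+o(1)$ by (6). Thus $\mathbb E|\xi_2-Z_{t-1}|=o(p)$. Finally, $X_t=X^0$ and $Z_{t-1}=Z^0$. ∎

When the forecasts are accurate, players 3 and 4 effectively play a zero-sum game whose permanent hidden state is
$$\zeta=(X^0,Z^0)/p.$$
In that game, either player can defeat any fixed policy of the other.

**Lemma 5.** Suppose $\kappa/p$ is sufficiently small. For any $\pi_3,\pi_4$, there are policies $\theta_3,\theta_4$ and a time $T_0\ge2$ such that, for all $t\ge T_0$,
$$\mathbb E^{\theta_3,\pi_4}\,U(a_3^t,a_4^t,\zeta)\ge\tfrac12,\qquad\mathbb E^{\pi_3,\theta_4}\,U(a_3^t,a_4^t,\zeta)\le-\tfrac12.$$

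We can now prove the main result.

**Theorem 1.** There are $\epsilon_0>0$ and a four-player game with independent uncontrolled chains, eight joint states, and positive transition and signal probabilities, with the following property. For every policy profile $\pi$, there is a profile $\theta$ such that
$$\liminf_{T\to\infty}\Psi_T(\theta,\pi)\ge\epsilon_0.$$
In particular, for $\epsilon<\epsilon_0/4$ the game has no $\epsilon$-NE, and no profile is an $\epsilon$-NE of the $T$-stage game for infinitely many $T$.

*Proof.* Take $\delta=1/2560$, and choose $p,\kappa,d_*$ so that Proposition 1 and Lemma 5 hold. Set $\eta=pd_*/2560$, and choose $N$ with $8/N^2\le\eta/4$. Fix a profile $\pi$, and let $d_t$ be its forecasting error.

For $i=1,2$, let $\theta_i$ play the grid point nearest to $K_i\tau_i^t$ at each time $t$. No signal or transition depends on the actions of player $i$, so this deviation leaves its targets unchanged. Under any policy, $a_i^t$ and $\tau_i^t$ are conditionally independent given player $i$'s signals. Therefore
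$$\mathbb Er_i(s^t,a^t)=-\|a_i^t-K_i\tau_i^t\|^2-\|\tau_i^t-K_i\tau_i^t\|^2.$$
There are $31$ coordinates in all, each with rounding error at most $1/(2N)$. At stage $t$, the two unilateral deviations thus gain in total at least
$$d_t-8/N^2\ge d_t-\eta/4.\tag{7}$$

Next, take $\theta_3,\theta_4,T_0$ from Lemma 5. The joint law of $(\xi^t,\zeta)$ does not depend on the policies of players 3 and 4. Using Proposition 1 when $d_t\le d_*$, and the trivial bound $2/p$ otherwise, we have
$$\sum_{j=1}^2\mathbb E\Big|\frac{\xi_j^t}p-\zeta_j\Big|\le\delta+\frac{2d_t}{pd_*}.$$
Under $\pi$, the rewards of players 3 and 4 sum to zero. At each stage $t\ge T_0$, their two unilateral deviations therefore gain in total at least
$$\eta\Big(1-1280\Big(\delta+\frac{2d_t}{pd_*}\Big)\Big)=\frac\eta2-d_t.\tag{8}$$

Adding (7) and (8), the total gain is at least $\eta/4$ at every stage $t\ge T_0$. Hence $\liminf_T\Psi_T(\theta,\pi)\ge\eta/4$. A common increasing affine map sends all rewards into $[0,1]$ and multiplies $\Psi_T$ by a positive constant, which defines $\epsilon_0$. The last two assertions follow because $\Psi_T$ is a sum of four gains. ∎

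**Remark 1.** Changing each reward by at most $\epsilon_0/16$ changes $\Psi_T$ by at most $\epsilon_0/2$, so nonexistence holds on an open set of reward functions. Adding players with one action gives examples for every $n\ge4$. A decentralized learning algorithm is itself a policy profile, so no such algorithm is approximately self-enforcing in this game.

**Remark 2.** The proof bounds the total gain at every late stage. It therefore also rules out approximate equilibria for any common Banach limit of the payoffs, and profiles that remain approximate equilibria along a sequence of discount factors tending to one. It does not address the criterion that values an oscillating deviation by its lower limit.

## VI. Existence Results for Games with Reward Feedback

The construction above needs the rewards to be hidden, since a forecaster who saw its losses would learn the other's initial signal. In this section, we assume $n=2$, Assumption 1, and reward feedback.

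Let $p_*=\min P(s'|s,a)$, and let $\mathcal F_t$ contain everything that happens before $s^t$ is drawn. The first lemma says that a player can be held to its security level by an opponent who never sees that player's reward.

**Lemma 6.** For each player $i$, there is a number $\underline V_i$ with the following property. For every $\epsilon>0$, there are a constant $C$, a policy of player $i$, and a policy of the other player $j$, which, when started at any time $t$, respectively ensure
$$\mathbb E\Big[\sum_{\ell=t}^{t+T-1}r_i\,\Big|\,\mathcal F_t\Big]\ge(\underline V_i-\epsilon)T-C,\qquad\mathbb E\Big[\sum_{\ell=t}^{t+T-1}r_i\,\Big|\,\mathcal F_t\Big]\le(\underline V_i+\epsilon)T+C$$
for all $T$, whatever the opponent does.

Call a profile *periodic* if it repeats a fixed finite-horizon profile, discarding the history at each repetition. The initial states of the periods form a Markov chain with positive transitions. Hence the average of $r=(r_1,r_2)$ converges almost surely to a constant vector. Let $\mathcal V$ be the closure of the set of these vectors, and let $h(\nu)=\max_{z\in\mathcal V}\langle\nu,z\rangle$.

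**Lemma 7.** The set $\mathcal V$ is convex. For every $\nu\in\mathbb R^2$, there is $C_\nu$ such that, for all profiles and all $t,T$,
$$\mathbb E\Big[\sum_{\ell=t}^{t+T-1}\langle\nu,r\rangle\,\Big|\,\mathcal F_t\Big]\le Th(\nu)+C_\nu.$$
In particular, all limit points of $(V_1^T(\pi),V_2^T(\pi))$ lie in $\mathcal V$ for every profile $\pi$.

**Theorem 2.** Consider a two-player game with reward feedback that satisfies Assumption 1. The set $\mathcal V$ has a Pareto optimal point $g\ge(\underline V_1,\underline V_2)$. For every such $g$ and every $\epsilon>0$, there is a uniform $\epsilon$-NE whose payoffs are within $\epsilon$ of $g$ at all large horizons.

*Proof.* Let both players use the securing policies of Lemma 6. By Lemma 7 and compactness, $\mathcal V$ contains a point dominating $(\underline V_1,\underline V_2)$, and hence a Pareto optimal one.

Fix such a point $g$ and $\epsilon>0$. For $\{i,j\}=\{1,2\}$, the compact convex set $\mathcal V$ is disjoint from $\{z:z_i\ge g_i+\epsilon,\ z_j\ge g_j\}$. Strict separation gives $\nu^i\ge0$ with $h(\nu^i)<\langle\nu^i,g\rangle+\epsilon\nu_i^i$. Since $g\in\mathcal V$, we have $\nu_i^i>0$, and we normalize $\nu_i^i=1$. Choose $\delta\in(0,\epsilon]$ such that $\delta\nu_j^i\le\epsilon$ for both $i$.

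Take a periodic profile whose limit is within $\delta/2$ of $g$ in each coordinate. Choose an integer $L$ with $C_{\nu^1},C_{\nu^2}\le\epsilon L$. Increase $L$ until, with probability at least $1-\epsilon$, both running averages stay within $\delta$ of $g$ from time $L$ on.

Each player $j$ follows the periodic profile and reviews its own average reward at times $L,2L,\dots$. If that average is below $g_j-\delta$, it switches forever to the policy that holds player $i$ to $\underline V_i+\epsilon$. When nobody deviates, each payoff is within $2\epsilon$ of its target for all $T\ge L$.

Suppose player $i$ deviates. Up to an error $O(1/T)$, we may assume that $L$ divides $T$. Let $T^*$ be the smaller of $T$ and the time at which $j$ switches. Applying Lemma 7 between successive reviews gives
$$\mathbb E\sum_{t<T^*}\langle\nu^i,r-g\rangle\le2\epsilon T.$$
All reviews before $T^*$ were passed, so $\sum_{t<T^*}(r_j-g_j)\ge-\delta T-L$. It follows that
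$$\mathbb E\sum_{t<T^*}(r_i-g_i)\le3\epsilon T+\nu_j^iL.$$
By Lemma 6 and $\underline V_i\le g_i$, the stages from $T^*$ on add at most $\epsilon T+C$. The deviator thus receives at most $g_i+4\epsilon+O(1/T)$, uniformly over deviations. The profile is a uniform $7\epsilon$-NE, and $\epsilon$ was arbitrary. ∎

## VII. Conclusions

We showed that independence and mixing of the players' chains do not ensure an approximate equilibrium once the players act on private signals. The strategic problem can have a permanent memory even though the physical system has none. For two players with positive transitions, observing one's own reward is enough for existence.

The main remaining question is whether reward feedback suffices for any number of players. It would also be interesting to know whether Theorem 1 holds with fewer players, and with explicit constants and small action sets.

## Appendix I: Omitted Proofs

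***Proof of Lemma 1:*** Write $z=G(x)$, and call edge $k\ge1$ *active* if $x_k+x_{k+1}>0.9$. Since $z$ is a probability vector, any $j$ coordinates of $x$ sum to at most $1+0.01j$. Two disjoint edges therefore cannot both be active. Hence there are at most two active edges, and they are adjacent.

Suppose first that $\Omega<1/2$. Then every $\lambda_k$ is $0$, and $z=(1-2\Omega)e_1+2\sum_k\omega_ke_k$. If no edge $k\ge2$ is active, then $z=e_1$ and $\omega_1=1$, a contradiction. Otherwise, let $k\ge2$ be the largest active edge. Then $z_{k+1}=0$, so $2\omega_k=z_k>0.88$. Also $x_{k+1}\le0.01$, and $\chi$ is nondecreasing and $20$-Lipschitz, so $\omega_{k-1}\ge\omega_k-0.2$. This gives $\Omega>0.68$, again a contradiction.

Thus $\Omega\ge1/2$. We claim that $z$ is supported on a single edge. This is clear from (2) if only one edge is active. If edges $k-1$ and $k$ are both active, then $x_{k-1}+x_k+x_{k+1}\le1.03$ forces $x_k>0.77$. Hence
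$$(x_k-x_{k-1})-(x_{k+1}-x_k)>3(0.77)-1.03>1.$$
It follows that $\lambda_k=0$ or $\lambda_{k-1}=1$, which proves the claim.

The coordinates of $x$ on that edge sum to at least $0.98$, so $\Omega\ge1$. Then every $\lambda_k$ is $1$, and $z=\sum_k\omega_ke_{k+1}/\Omega$. Let $k$ be the largest active edge. If edge $k-1$ were also active, then $z$ would be supported on $\{k,k+1\}$. This gives $\omega_k=1$, $z_k\le1/2$, and $x_{k-1}+x_k\le0.52$, a contradiction. Hence $z=e_{k+1}$. If $k+1<t$, then edge $k+1$ is active, contrary to the choice of $k$. So $z=e_t$. ∎

***Proof of Lemma 2:*** The vector $\frac23(\iota(x)+\frac12\iota(x'))$ lists the first three moments of the law with mass $2/3$ at $x$ and $1/3$ at $x'$. This law has mean $(2x+x')/3$ and third central moment $\frac2{27}(x'-x)^3$. The encoding is therefore injective and has a continuous inverse on its compact image.

Extend this inverse by Tietze's theorem to a map $[0,3/2]^3\to[0,1]^2$, and precompose it with the projection of $\mathbb R^3$ onto that cube. Finally, replace each output coordinate by its minimum with $2|z|$. This does not change the values on the image, where $x,x'\le2z_1$. ∎

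***Proof of Lemma 3:*** (a) We have $L=c_kX_k+W$, where $W$ is independent of $X_k$ and $\|W\|^2\le2pB$. The claim follows from Chebyshev's inequality and uniform continuity.

(b) Suppose $\varphi$ vanishes on the ball of radius $2R$. Let $I=\{k:|c_k|>p^{1/8}\}$, so that $|I|\le Bp^{-1/4}$ and $\sum_{k\in I}|c_k|\le Bp^{-1/8}$. The vector $W=L-\sum_{k\in I}c_kX_k$ is independent of $(X_k)_{k\in I}$. Its mean has norm at most $Bp^{7/8}$, and
$$\mathbb E|W-\mathbb EW|^4\le3(pB)^2+p\sum_{k\notin I}|c_k|^4=O(p^{5/4}).$$
Hence $\mathbb P(|W|>p^{1/32})=O(p^{9/8})$. The probability that two or more bits in $I$ equal $1$ is at most $(p|I|)^2=O(p^{3/2})$. Once $p^{1/32}\le R$, we get
$$\mathbb E\varphi(L)=p(1-p)^{|I|-1}\sum_{k\in I}\mathbb E\big[\varphi(c_k+W)\mathbb I_{\{|W|\le p^{1/32}\}}\big]+o(p).$$
Only indices with $|c_k|>R$ contribute, either here or to $\sum_k\varphi(c_k)$. There are at most $B/R^2$ of them, they all lie in $I$, and each contributes $p(\varphi(c_k)+o(1))$. ∎

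***Proof of Lemma 4:*** Let $H_k$ be the value of $\alpha+\beta$ when $X_k$ is drawn, and let $H_k'$ be the value of $\beta+\gamma$ when $Z_k$ is drawn. Each of these two sequences is i.i.d. with mean $0$ and variance $2$. This proves the first assertion. The only nonzero cross-covariances are
$$\mathbb EH_k'H_{k+1}=1,\qquad\mathbb EH_k'H_k=\tfrac12.\tag{9}$$
The pair $(\alpha^t,Z_0)$ is independent of $(Z_k)_{k\ge1}$, and $\mathbb E[\alpha^t(Z_0-p)]=\kappa/2$. This gives the formula for $K_2\alpha^t$.

After averaging over private randomization, we may assume that $f$ is a function of $(Z_k)$. Let $Q$ denote conditional expectation given the state sequence. It maps the orthonormal basis elements $\prod_{k\in J}(Z_k-p)/\sigma$ to the orthogonal variables $\prod_{k\in J}\kappa H_k'/\sigma$, which have norms $(2\rho)^{|J|/2}$. Thus $Q$ has norm at most $\sqrt{2\rho}$ on mean-zero functions, and at most $2\rho$ on the span of the terms of degree at least two. The same holds for functions of $(X_k)$.

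Let $\psi$ be any function of $(X_k)$ with $\|\psi\|\le1$. Conditional independence gives $\operatorname{Cov}(f,\psi)=\operatorname{Cov}(Qf,Q\psi)$, whose absolute value is at most $2\rho\|f-\mathbb Ef\|$. Taking the supremum over $\psi$ proves the contraction bound.

The degree-one part of $f$ is $\sum_kD_kf\,(Z_k-p)$, and likewise for $\psi$. By (9), the degree-one parts contribute
$$\kappa^2\sum_k\big(D_{k-1}f+\tfrac12D_kf\big)D_k\psi=\mathbb E\Big[\psi\,\rho\sum_k\big(D_{k-1}f+\tfrac12D_kf\big)(X_k-p)\Big]$$
to the covariance. Each of the three remaining terms involves a part of degree at least two and is at most $(2\rho)^{3/2}$ in absolute value. Taking the supremum over $\psi$ proves the expansion of $K_1f$. The argument for $K_2g$ is the same. ∎

***Proof of Lemma 5:*** Fix the opponent's policy. The *own* coordinate of a vector in $\mathbb R^2$ is the first one for player 3 and the second one for player 4. The deviator will use only its initial bit ($\tilde X^0$ or $\tilde Z^0$) and the reports of the opponent's actions.

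*Reduction to an independent bit.* The initial bit differs from the corresponding signal $X^0$ or $Z^0$ with probability $\kappa$. Given the states, the other signal sequence, and its noisy copy, it is Bernoulli with parameter within $3\kappa$ of $p$. Also $|U|=O(1/p)$ on the relevant domain. At a cost of $O(\kappa/p)$ in every expected stage payoff, we may therefore assume that the deviator holds a Bernoulli$(p)$ bit $B$ independent of all other exogenous variables, and that the own coordinate of $\zeta$ is $B/p$. Denote the other coordinate by $\zeta'$.

*Waiting.* Call a policy *silent* if it uses only the reports and the deviator's own past actions. Let $\mathcal G_t$ be generated by these data before time $t$. Under a silent policy, $m_t=\mathbb E[\zeta'|\mathcal G_t]$ is a bounded nonnegative martingale. Choose a silent policy and a time $T_0\ge2$ for which $\mathbb Em_{T_0}^2$ is within $10^{-8}$ of its supremum over all silent policies and times. Put $m=m_{T_0}$. Every silent continuation then satisfies
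$$\|m_t-m\|\le10^{-4}\qquad(t\ge T_0).\tag{10}$$

*Using the bit.* The deviator follows this policy until $T_0$. Let $\bar m$ be a nearest point to $m$ in $\{0,\frac1{40},\dots,2\}$. Choose the grid point $e\in[0,1)$ such that $e-\bar m$ lies in $\mathbb Z$ for player 3, or in $\mathbb Z+\frac12$ for player 4.

Using $B$, the deviator draws $\Lambda\in\{e,e+1\}$ so that, given $\mathcal G_{T_0}$,
$$\mathbb P(\Lambda=e)=e,\qquad\mathbb P(B=1|\Lambda)=p\Lambda.$$
This is possible because $\mathbb E[\Lambda|\mathcal G_{T_0}]=1$ and $p\Lambda\le1$. From then on, it always plays the action $q^{\rm own}$ with own coordinate $\Lambda$ and other coordinate $\bar m$.

The play depends on $B$ only through $\Lambda$. Hence all variables other than $B$ have the same law as under a silent continuation, and the conditional mean of $B/p$ given those variables is $\Lambda$.

*The payoff.* Fix $t\ge T_0$, and let $q^{\rm opp}$ be the opponent's action. Let $z$ have own coordinate $\Lambda$ and other coordinate $m$, and let $j$ be the index of the other coordinate. Since $U$ is affine in its last argument, replacing $\zeta$ by $z$ changes its expectation by
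$$320\,\big|\mathbb E[(q_j^{\rm opp}-\bar m)(\zeta'-m)]\big|.$$
If $\tilde q$ is the report at stage $t$, then $2\tilde q_j-1$ is conditionally unbiased for $q_j^{\rm opp}$. The variable $2\tilde q_j-1-\bar m$ is $\mathcal G_{t+1}$-measurable and at most $3$ in absolute value. By (10), the change is at most $960\|m_{t+1}-m\|<0.1$.

Put $\Delta=q^{\rm opp}-q^{\rm own}$. If $m\le2$, then $q^{\rm own}$ is a nearest grid point to $z$, so $|q^{\rm own}-z|\le1/80$ and $|\Delta|\le2|q^{\rm opp}-z|$. If $m>2$, then $q^{\rm own}$ is the projection of $z$ onto $[0,2]^2$. In both cases,
$$160\big(|q^{\rm opp}-z|^2-|q^{\rm own}-z|^2\big)\ge40|\Delta|^2-\tfrac1{40}.$$
If player 3 deviates, the cosine term of $U$ equals $1$. If player 4 deviates, the cosine term of $-U$ equals $\cos(2\pi(\Delta_1-\Delta_2))\ge1-4\pi^2|\Delta|^2$. Since $4\pi^2<40$, either deviator obtains at least
$$1-\tfrac1{40}-0.1-O(\kappa/p)\ge\tfrac12.$$
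Taking the larger of the two waiting times completes the proof. ∎

***Proof of Lemma 6:*** Say that $i$ *secures* $c$ if some policy ensures an expected total reward of at least $cT-O(1)$ from any starting time. Say that $j$ *caps* $c$ if some policy of $j$ holds that total to at most $cT+O(1)$. We show that for all $c\in[0,1]$ and $\epsilon>0$, either $i$ secures $c$ or $j$ caps $c+\epsilon$. The lemma then holds with $\underline V_i$ equal to the supremum of the secured levels.

Take an integer $m\ge2/(p_*\epsilon)$ and put $J=m^2$. Consider $J$ consecutive rounds, where round $k$ has $m^{k-1}$ stages. Let $x_k\in[-1,1]$ be the average of $r_i-c$ over round $k$. Let $W$ be the value of the finite zero-sum game with uniform initial state in which $i$ maximizes $\Phi=(\sum_kx_k)^+$.

Given $\mathcal F_t$, each value of $s^t$ has probability between $p_*$ and $1$. Since $\Phi\ge0$, optimal policies for this finite game, started at time $t$, ensure
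$$\mathbb E[\Phi|\mathcal F_t]\ge p_*|S|W\ \text{ for player }i,\qquad\mathbb E[\Phi|\mathcal F_t]\le|S|W\ \text{ for player }j.\tag{11}$$

A *run* uses weights $w_k\in[1/m,1]$, where $w_1=1$ and $w_k$ is determined before round $k$. The player follows its optimal policy. After round $k<J$, it continues with probability $w_{k+1}/(mw_k)$, using a private coin, and after round $J$ it stops. Couple the run with the play that would occur without early stopping. Given that play, round $k$ is reached with probability $w_k/m^{k-1}$. Hence the run has expected length $\mathbb E\sum_kw_k$, and its expected total of $r_i-c$ is $\mathbb E\sum_kw_kx_k$.

If $|S|W\le\epsilon J$, player $j$ uses $w_k=1$, which requires no knowledge of $r_i$. By (11), the expected total of $r_i-c-\epsilon$ over a run is nonpositive.

If $|S|W>\epsilon J$, player $i$, who observes $x_k$, lets $w_{k+1}$ be the projection of $w_k+x_k/m$ onto $[1/m,1]$. For any $w$ in this interval,
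$$(w-w_k)x_k\le\frac m2\big[(w-w_k)^2-(w-w_{k+1})^2\big]+\frac1{2m}.$$
Summing gives $\sum_k(w-w_k)x_k\le m$. Taking $w=1$ or $w=1/m$, we obtain $\sum_kw_kx_k\ge\Phi-2m$ on every play. By (11), the expected total of $r_i-c$ over a run is at least $p_*\epsilon J-2m\ge0$.

In either case, the player starts a new run whenever one ends. The inequality for each run holds conditionally on its past, and runs have bounded length. Summing over the runs that start within the first $T$ stages proves the claim. ∎

***Proof of Lemma 7:*** Alternating long stretches of two periodic profiles gives a periodic profile whose limit approximates any prescribed convex combination of their limits. Thus $\mathcal V$ is convex.

Put $b=|\nu_1|+|\nu_2|$. Let $H_T$ be the largest expected total of $\langle\nu,r\rangle$ over $T$ stages, maximized over profiles and initial states. Take an initial state $s$ and a pure profile attaining $H_{T+1}\ge H_T-b$, and let $a$ be its first action profile. For some realization of the first signals, the continuation profile has $T$-stage totals $f(s')\le H_T$ that satisfy
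$$\sum_{s'}P(s'|s,a)f(s')\ge H_T-2b.$$
Since $P(s'|s,a)\ge p_*$, it follows that $f(s')\ge H_T-2b/p_*$ for every $s'$. Repeating this continuation periodically gives $Th(\nu)\ge H_T-2b/p_*$. The conditional expectation in the lemma is at most $H_T$, so the bound holds with $C_\nu=2b/p_*$. The last assertion follows because a compact convex set is determined by its support function. ∎
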